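# Reactive Models of KELPS: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

KELPS is a language of reactive rules, due to Kowalski and Sadri, in which a program runs by performing actions in order to make its rules true. The main theorem of their paper *Programming in Logic Without Logic Programming* says that the operational semantics generates exactly the reactive interpretations: those in which the preconditions hold and every action is supported by a rule.

With the printed definition of support, the completeness half of this theorem is false. The definition leaves out two requirements that the surrounding text describes: no condition preceding the action may be skipped, and the arguments of the action must be known in time.

This paper adds the two requirements and proves both halves for the full first-order language, reading three loosely worded points in the definitions as the original proofs do. The result is an equivalence, so it includes every true instance of the printed statement. The original completeness proof is a simultaneous induction with six cases. Here it is replaced by one check, that each time slice of a ground instance of a rule is a legal step.

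## 1 Introduction

A reactive rule tells a system what to do after something has happened. Such a rule can be executed, and it can also be read as an implication about timestamped states and events. KELPS gives its rules both meanings, which raises the question of which models of the rules can arise by execution.

Kowalski and Sadri (2016), cited below as KS, answer this with two theorems about range restricted programs. Their Theorem 3 says that the operational semantics (OS) generates only reactive interpretations. Their Theorem 4 says that it can generate all of them. The second proof is the long one. It follows all supporting rule instances at once, tracking whether each is currently a partly evaluated rule or a goal clause.

The statement needs a repair before it can be proved. Figures 1 and 2 show models that are reactive according to the printed definition, but that the OS cannot generate. In both, the initial state is empty and there are no external events or preconditions.

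| | |
|---|---|
| Rule: | *true* → [*ready*(1) ∧ *ship*(2)] ∨ *apologise*(1) |
| Causal theory: | empty |
| Model: | *apologise*(1), *ship*(2) |

Fig. 1: The action *ship*(2) skips an earlier condition, the fluent *ready*(1).

| | |
|---|---|
| Rule: | *true* → *open*(*X*, *T1*) ∧ *unlock*(*X*, *T2*) |
| Causal theory: | *initiates*({*unlock*(*door*)}, *open*(*door*)) |
| Model: | *unlock*(*door*, 1), *open*(*door*, 1), *open*(*door*, 2), … |

Fig. 2: The action *unlock* uses a value of *X* that nothing earlier supplies.

I add two requirements to the definition of support, one for each example, and prove that the OS generates exactly the interpretations that are reactive in this sense. This gives KS Theorem 3 as printed, and KS Theorem 4 for every interpretation for which it holds. Range restriction is no longer needed as a hypothesis. The language and the OS are those of KS, under the three readings listed at the end of Section 4.

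Two observations shorten the proof. First, evaluating a condition never removes an option. So the OS may as well perform every possible evaluation, and each action can then be studied on its own. Second, the ground instance that supports an action already says when each of its conditions is to be evaluated. So the derivation of the action can be written down in advance, and the same check applies to all of its steps, in the antecedent and the consequent alike.

Sections 2 to 4 give the language and its two semantics. Section 5 states the results, and Sections 6 and 7 discuss related and future work. The Appendix contains the complete proofs of the two theorems, which use no result of KS.

## 2 KELPS

### 2.1 Vocabulary

The language is first-order and sorted. Every sort has a ground term, and times are natural numbers. *Fluent* atoms and *event* atoms carry a timestamp as their last argument. Events are divided into *external events* and *actions*.

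*Auxiliary* atoms are either time-independent, or are temporal *constraints* such as $T_1<T_2$. Some constraint predicates are *functional*: they fix an output argument from input arguments, as $max(T_1,T_2,T_3)$ fixes $T_3$.

### 2.2 KELPS Framework

***Definition.*** A *condition* is a first-order formula built from fluent, event and time-independent atoms, with a single timestamp, which is either a time or a free variable.

From now on, "variable" means free variable. A conjunction of conditions and constraints is treated as the set of its conjunct occurrences, and its division into conditions is given with it. The empty conjunction is *true*.

***Definition.*** A variable is *determined* in a conjunction if it occurs in one of its conditions or, inductively, is the output of one of its functional constraints whose inputs contain only determined variables. A *complex* is a conjunction in which every variable is determined.

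Complexes have two elementary properties.

- **(C1)** A single condition is a complex, and a union of complexes is a complex.
- **(C2)** Let $P\subseteq Q$, where $P$ is a complex, and let $\sigma$ ground exactly the variables of $P$. Then $Q$ is a complex if and only if $(Q-P)\sigma$ is a complex.

The first is immediate. For the second, a variable outside $P$ can be determined only by a conjunct outside $P$. For that purpose it makes no difference whether the variables of $P$ are determined or have been replaced by ground terms.

***Definition.*** A *rule* has the form $A\rightarrow consequent$, where *consequent* is a disjunction of conjunctions. The variables of the *antecedent* $A$ are universally quantified, and the others are existentially quantified in the consequent. For each disjunct $D$, call $B=A\wedge D$ a *branch* of the rule. The antecedent and the branches must be complexes, and every branch must satisfy:

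- **(R)** Under any ground substitution that satisfies the constraints of $B$, no timestamp in $D$ is earlier than a timestamp in $A$.

A *bare action atom* is an action atom that is a condition of a disjunct, or a top-level conjunct of such a condition. KS impose one further syntactic restriction on the constraints in consequents, which is not needed here.

***Definition.*** A *framework* consists of a set of rules, a set $Aux$ of ground auxiliary atoms, and a causal theory $C_{post}\cup C_{pre}$. The part $C_{post}$ consists of facts $initiates(ev,p)$ and $terminates(ev,p)$, where $ev$ is a set of events and $p$ is a fluent. The part $C_{pre}$ consists of universally quantified *preconditions*

$$current(T-1)\wedge events(T)\rightarrow false \qquad (T\ge 1).$$

Here $current$ is a possibly empty condition with timestamp $T-1$, and $events$ is a condition with timestamp $T$ that contains no fluents.

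## 3 The KELPS Model-theoretic Semantics

Throughout, fix a framework, an initial state $S_0$, and sets of external events $ext_1,ext_2,\dots$.

### 3.1 Interpretations and their temporal structure

A sequence of sets of actions $acts_1,acts_2,\dots$ determines events and states. Put $ev_0=\emptyset$, $ev_{k+1}=ext_{k+1}\cup acts_{k+1}$, and

$$S_{k+1}=(S_k-\{p\mid terminates(ev_{k+1},p)\in C_{post}\})\cup\{p\mid initiates(ev_{k+1},p)\in C_{post}\}.$$

Write $S_k^*$ and $ev_k^*$ for these sets with the timestamp $k$ attached. An *interpretation* is a set of the form

$$I=\bigcup_{k\ge0} I_k,\qquad\text{where } I_k=Aux\cup S_k^*\cup ev_k^*.$$

Truth is Herbrand truth. A ground atom is true in a set when it belongs to that set, and quantifiers range over the ground terms of the appropriate sort. Since $I$ and $I_k$ contain the same auxiliary atoms and the same atoms with timestamp $k$, truth is local:

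- **(L)** A ground constraint, or a ground condition with timestamp $k$, is true in $I$ if and only if it is true in $I_k$.

For the same reason, $C_{pre}$ is true in $I$ if and only if, for each $i$, its instances with $T=i+1$ are true in $I_i\cup ev_{i+1}^*$.

### 3.2 Sequencing

***Definition.*** Let $E$ and $E\wedge F$ be complexes. The *sequencing* $E<F$ holds if some assignment to the time variables makes the constraints of $E\wedge F$ true in $Aux$, and makes every timestamp in $E$ less than every timestamp in $F$. The sequencing $E\le F$ is defined likewise.

KS call a framework *range restricted* if, for each bare action atom $act$ with non-timestamp variables, its branch has a sequencing $A\wedge earlier<act\wedge rest$ in which those variables occur in $A\wedge earlier$.

### 3.3 Reactive interpretations

I use the word "weakly" for the notions as KS print them.

***Definition (KS).*** An action $a\in I$ is *weakly supported* if there are a branch $A\wedge earlier\wedge act\wedge rest$ and a substitution $\sigma$ such that:

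- (a) $a=act\,\sigma$;
- (b) $(A\wedge earlier)\sigma<(act\wedge rest)\sigma$;
- (c) $(A\wedge earlier\wedge act)\sigma$ is true in $I$.

The corrected definition follows.

***Definition.*** A ground action atom $a$ with timestamp $t\ge1$ is *supported* in $I$ if there are a branch $B=past\wedge future$ whose antecedent is contained in $past$, a set $next$ of bare action atoms of $future$, and a substitution $\gamma$ grounding $B$, such that:

- **(S1)** $a\in next\,\gamma$, and all atoms of $next\,\gamma$ have timestamp $t$;
- **(S2)** the constraints of $B\gamma$ are true in $Aux$;
- **(S3)** $past\,\gamma$ is true in $I$, and its timestamps are less than $t$;
- **(S4)** the timestamps in $future\,\gamma$ are at least $t$;
- **(S5)** $past$ is a complex, and each variable of $next$ occurs in $past$ or is the timestamp of an atom of $next$.

Usually $next$ is a single atom. A set is needed only when the timestamp of one action is an argument of another action performed with it.

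***Definition.*** An interpretation $I$ is *(weakly) reactive* if $C_{pre}$ is true in $I$ and every action in $I$ is (weakly) supported. It is a *(weakly) reactive model* if the rules are also true in $I$.

For an action in $I$, weak support implies (S1)–(S3). Conversely, (S1)–(S4) imply weak support, with $earlier=past-A$ and $\sigma=\gamma$. So every reactive interpretation is weakly reactive, and the additions are (S4) and (S5).

Both additions express intentions stated by KS. Their Section 3.4 explains informally that *all* conditions earlier than the action must already be true, which is what (S4) secures. Their Section 3.3 introduces range restriction so that actions have no unbound arguments when they are selected. Requirement (S5) asks this of the particular sequencing that supports the action.

## 4 The KELPS Operational Semantics

The OS stores partly evaluated rules, together with *goal clauses*, which are partly evaluated disjuncts arranged in goal trees. KS describe the evaluation of antecedents and of goal clauses separately, but the requirements are the same, so I state them once.

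***Definition.*** An *evaluation* of a conjunction $K$ in cycle $i$ is a splitting $K=current\wedge later$, with a substitution $\theta$, such that:

- **(E1)** $current$ is a non-empty complex, and $\theta$ grounds exactly its variables;
- **(E2)** all timestamps in $current\,\theta$ equal $i$, and $current\,\theta$ is true in $I_i$;
- **(E3)** $current\,\theta<later\,\theta$;
- **(E4)** $current$ includes every constraint of $K$ that becomes ground and true once the conditions of $current$ are evaluated, either directly or through functional constraints.

***Definition. The OS Cycle.*** To *open* a consequent is to start a goal tree for it, storing as goal clauses those disjuncts whose constraints are satisfiable in $Aux$. Initially, the OS opens the consequents of rules with empty antecedents and stores the other rules. Cycle $i=0,1,\dots$ has four steps.

**Step 1. Evaluate antecedents.** For every stored rule and every evaluation of its antecedent, store the rule $later\,\theta\rightarrow consequent\,\theta$. If $later$ is empty, open $consequent\,\theta$ instead.

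**Step 2. Evaluate goal clauses.** Choose any set of evaluations of stored goal clauses. For each, store $later\,\theta$ as a child of the clause evaluated.

**Step 3. Choose candidate actions.** Choose any set of instances $C\tau$ of stored goal clauses $C=actions\wedge rest$ such that:

- $\tau$ binds exactly the timestamp variables of $actions$, to $i+1$;
- $actions\,\tau$ consists of all the ground bare action atoms of $C\tau$ with timestamp $i+1$;
- $actions\,\tau\le rest\,\tau$.

The atoms in the chosen conjunctions $actions\,\tau$ are the *candidates* of the cycle.

**Step 4. Update.** Choose a set of candidates as the actions $acts_{i+1}$, so that the instances of $C_{pre}$ with $T=i+1$ are true in $I_i\cup ev_{i+1}^*$. Compute $S_{i+1}$, and keep all stored rules and goal clauses.

By (C2), every stored antecedent and goal clause is a complex, and it remains one when variables are grounded. So the sequencings in (E3) and Step 3 are always between conjunctions of the required kind.

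A run through all the cycles *generates* the interpretation determined by its actions. Call a run *eager* if it chooses everything available in Steps 2 and 3. As in KS, there is no bound on the size of the chosen sets.

**Readings.** The definitions above settle three points on which the wording of KS is loose. Each is settled in the way that their proofs use it.

1. Requirement (R) applies to each disjunct separately.
2. A condition evaluated in cycle $i$ has timestamp $i$, even if that timestamp is a constant.
3. Step 4 checks the preconditions for the current transition only.

## 5 Relationships between the Two Semantics

The two theorems hold for any framework, initial state and external events, with or without range restriction. In both, "reactive" refers to (S1)–(S5). The full proofs are in the Appendix.

***Theorem 1.* Generated interpretations are reactive.** If a run of the OS generates $I$, then $I$ is reactive, and hence weakly reactive.

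**Proof Sketch:** Trace an action back to the branch it came from. The conjuncts evaluated along the way form $past$, and the sequencing in Step 3 supplies times for the rest.

***Theorem 2.* Reactive interpretations are generated.** If $I$ is reactive, then some eager run of the OS generates $I$.

**Proof Sketch:** Suppose that the supporting branch is ground and has no constraints. Sort its conditions by time, with antecedent conditions first in the case of a tie. An eager run removes the conditions with timestamp $k$ in cycle $k$. When the action's turn comes, it is at the front, and so it is a candidate. Step 4 can therefore copy the actions of $I$.

Thus the OS generates exactly the reactive interpretations. In particular, the models of the rules that it generates are exactly the reactive models.

KS Theorem 4 asserts that every *weakly* reactive interpretation of a range restricted framework is generated. By Theorem 1, this fails for every weakly reactive interpretation that Theorem 2 does not cover. Such interpretations exist.

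***Proposition 3.* Both additions are needed.** If either (S4) or (S5) is dropped, then Theorem 2 fails, even for weakly reactive models of range restricted frameworks.

***Proof.*** The framework of Figure 1 has no variables, so it is range restricted. Its rule is true because of $apologise(1)$. With $past$ empty, both actions meet every requirement except that $ship(2)$ violates (S4). With $earlier$ empty, both are weakly supported. But $ready(1)$ is never true, so it remains in every goal clause containing $ship(2)$. Step 3 would then need the sequencing $ship(2)\le ready(1)$, which does not hold.

The framework of Figure 2 is range restricted, because $open(X,T1)<unlock(X,T2)$ is a sequencing. The values $X=door$ and $T1=T2=1$ make its rule true. With $past$ empty they satisfy (S1)–(S4), so the action is weakly supported. But no evaluation is possible in cycle 0, and Step 3 cannot bind $X$. So $unlock(door,1)$ is never a candidate. ∎

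## 6 Related Work

### 6.1 The original proof

The characterization is due to Kowalski and Sadri (2014, 2016), and the proof in the appendix of KS is the only earlier one that I know. Lemma 1 below is essentially their argument for their Theorem 3, with their two lemmas merged. The idea of letting a supporting instance guide the OS is also theirs.

The simplification lies in completeness. KS construct the choices of the OS and the derivations of all actions in one induction on time. Its invariant has two alternatives of four clauses each, and its inductive step has six cases. Here the eager run fixes the choices of Steps 2 and 3 in advance. An explicit chain of complexes replaces the invariant, and one check of (E1)–(E4) replaces the six cases.

The gap in the original proof is in its last paragraph. There Step 3 is said to be able to select the action, without a check that the action is ground or that nothing left in the clause precedes it.

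### 6.2 Reactive Answer Set Programming

Broda et al. (2021) map a finite-horizon variant of KELPS into answer set programs, and relate the answer sets to reactive models. Their Definition 2.3 repeats conditions (a)–(c). They comment that the rest of the disjunct must be able to become true in the future, which is close in intent to (S4). I neither use nor re-examine their correspondence.

### 6.3 Lifting and progression

Following a ground instance through a derivation with variables is the lifting method of resolution and logic programming (Robinson 1965; Lloyd 1987). Rewriting a temporal formula, state by state, into what remains to be satisfied is known as progression (Bacchus and Kabanza 2000). Lemma 2 combines these two familiar ideas, although it relies on no theorem about either.

## 7 Conclusions and Future Work

Once support includes (S4) and (S5), it describes exactly the candidates of an eager run. The characterization of generated interpretations follows directly. It also follows that the choice in Step 4 is the only non-determinism needed to generate all reactive interpretations.

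An eager run is a mathematical device, and it may perform infinitely many evaluations in a cycle. I have not studied which pruning strategies preserve its candidates, or whether the argument extends to the larger language LPS, where conditions can be defined by logic programs.

# Appendix

***Lemma 1.*** If a run generates $I$, then every candidate of the run is supported in $I$.

***Proof.*** Let $a$ be a candidate of cycle $i$, obtained from the goal clause $C=actions\wedge rest$ with the substitution $\tau$. The clause $C$ descends from a branch $B$ of an original rule by finitely many evaluations, all in cycles up to $i$. Let $past$ consist of the conjuncts of $B$ that these evaluations removed, and let $\sigma$ be the union of their substitutions. Then $past$ contains the antecedent, $\sigma$ grounds exactly the variables of $past$, and $C=future\,\sigma$, where $future=B-past$.

By (E1) and repeated use of (C2), $past$ is a complex. By (E2) and (L), $past\,\sigma$ is true in $I$ and its timestamps are at most $i$.

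The sequencing $actions\,\tau\le rest\,\tau$ provides values for the time variables of $C\tau$ that satisfy its constraints and make all its timestamps at least $i+1$. Extend $\sigma\cup\tau$ by these values, and by arbitrary values for any other variables, to a substitution $\gamma$ grounding $B$. Then (S2)–(S4) hold with $t=i+1$.

Let $next$ consist of the atoms of $B$ from which $actions$ came. Then $next\,\sigma\tau$ is ground, contains $a$, and has only the timestamp $i+1$. This gives (S1). It also gives (S5), because $\sigma$ binds only variables of $past$ and $\tau$ binds only timestamps of $next$. ∎

***Theorem 1.*** If a run of the OS generates $I$, then $I$ is reactive, and hence weakly reactive.

***Proof.*** Every action in $I$ was a candidate, so it is supported by Lemma 1. By Section 3.1, the checks in Step 4 make $C_{pre}$ true in $I$. Weak reactivity follows as in Section 3.3. ∎

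***Lemma 2.*** Let $I$ be an interpretation. Suppose that an eager run has reached cycle $i$ with the same events as $I$ at times $1,\dots,i$. Then every action with timestamp $i+1$ that is supported in $I$ is a candidate of cycle $i$.

***Proof.*** The run has the same sets $I_0,\dots,I_i$ as $I$. Let the action $a$ be supported by the branch $B=A\wedge D$ of a rule $A\rightarrow consequent$, with $past$, $next$ and $\gamma$ as in the definition. The *time* of a condition of $B$ is its timestamp under $\gamma$. By (S3) and (S4), the conditions of time at most $i$ are exactly the conditions of $past$. For $P\subseteq B$, let $\gamma_P$ be the restriction of $\gamma$ to the variables of $P$.

**The chain.** For $X\in\{A,B\}$, let $X_k$ be the largest complex contained in $X$ whose conditions all have time at most $k$. By (C1), it exists and contains every such condition of $X$. Let $m$ be the latest time of a condition of $A$, or $0$ if there is none. Then $m\le i$, and

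$$\emptyset\subseteq A_0\subseteq\dots\subseteq A_m=A\subseteq B_m\subseteq\dots\subseteq B_i .$$

Say that the run *reaches* a member $P$ of this chain if it stores

- the rule $(A-P)\gamma_P\rightarrow consequent\,\gamma_P$, when $P\subsetneq A$;
- the goal clause $(B-P)\gamma_P$, when $P\supseteq A$.

By (S2), the constraints of $D\gamma_A$ are satisfiable, so opening $consequent\,\gamma_A$ reaches $A$. Hence $\emptyset$ is reached initially, whether or not $A$ is empty.

**Each proper inclusion is an evaluation.** Let $P\subsetneq Q=X_k$ be consecutive members of the chain. Split $(X-P)\gamma_P$ into

$$current=(Q-P)\gamma_P,\qquad later=(X-Q)\gamma_P,$$

and let $\theta$ be the restriction of $\gamma$ to the variables of $current$. This is an evaluation in cycle $k$:

- (E1) holds by (C2).
- For (E2), the conditions of $Q-P$ have time exactly $k$. This follows from (R) for the inclusion $A\subseteq B_m$, and from the definition of the chain for the others. Since $k\le i$, these conditions belong to $past$. So $current\,\theta$ is true in $I_k$, by (S2), (S3) and (L).
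- (E3) is witnessed by $\gamma$, which satisfies all the constraints and gives the conditions of $X-Q$ times greater than $k$.
- (E4) holds because $Q$ is largest. If the evaluation fixed all the variables of a constraint in $X-Q$, we could add that constraint to $Q$, together with the functional constraints that fix them, and obtain a larger complex.

Since $\gamma_P\cup\theta=\gamma_Q$, this evaluation takes the run from $P$ to $Q$. It belongs to Step 1 if $X=A$, and to Step 2 if $X=B$.

In order, then, the chain calls on Step 1 of cycles $0,\dots,m$ and on Step 2 of cycles $m,\dots,i$. The OS performs these steps in that order and keeps what it stores, and an eager run omits no evaluation. So after Step 2 of cycle $i$ it has stored the goal clause $C=(B-B_i)\gamma_{B_i}$.

**The action is a candidate.** By (S3) and (S5), $past$ is a complex whose conditions have time at most $i$, so $past\subseteq B_i$. The atoms of $next$ have time $i+1$, so they survive in $C$. By (S5), any variable left in them is the timestamp of one of them. Let $\tau$ bind these variables to $i+1$, as $\gamma$ does.

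Let $actions$ consist of all the bare action atoms of $C$ that are ground with timestamp $i+1$ after $\tau$ is applied. These include the atoms that came from $next$. So $a$ occurs in $actions\,\tau$, and $\tau$ binds exactly the timestamp variables of $actions$. By (S2) and (S4), $\gamma$ witnesses $actions\,\tau\le rest\,\tau$. The eager run therefore chooses $C\tau$ in Step 3, and $a$ is a candidate. ∎

***Theorem 2.*** If $I$ is reactive, then some eager run of the OS generates $I$.

***Proof.*** Suppose that an eager run has reached cycle $i$ with the same events as $I$ at times $1,\dots,i$. This is trivially so for $i=0$. By Lemma 2, all actions of $I$ with timestamp $i+1$ are candidates. Let Step 4 choose exactly these, which is allowed because $C_{pre}$ is true in $I$. The run then has the same events as $I$ up to time $i+1$. Continuing in this way defines an eager run that generates $I$. ∎
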